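\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}

\title{The Approximability of Private Bayesian Persuasion\\ with Monotone Local and Threshold Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider private Bayesian persuasion with binary actions and no externalities, a model of viral marketing in which an informed sender signals privately to agents who then decide whether to adopt a product. We determine how well the optimal revenue can be approximated when the sender's utility is a sum of monotone local interactions, which need not be submodular, supermodular or anonymous.

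For every fixed finite family $\Gamma$ of nonnegative monotone functions we identify a constant $\alpha_\Gamma>0$, the gap of a semidefinite program. For utilities built from $\Gamma$, a randomized polynomial-time algorithm obtains an $\alpha_\Gamma-\eps$ fraction of the optimal revenue, with any number of explicitly listed states. Exceeding $\alpha_\Gamma$ by a constant is Unique-Games-hard, already with two states. The constant equals one exactly when all functions in $\Gamma$ are supermodular, and it is $\Theta(\log r/r)$ for the family of all monotone Boolean functions of $r$ agents.

For one round of threshold contagion in a network of in-degree at most $r$, we give a $(1-o(1))/\ln r$ approximation, and we prove that $(1+\eps)/\ln r$ is NP-hard for all large constant $r$. With two states, this asymptotically optimal ratio is attained by a policy that knows nothing about the network except $r$.
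\end{abstract}

\section{Introduction}

A viral marketing campaign addresses a group of influential consumers in the hope that others will follow them. Kempe, Kleinberg and Tardos~\cite{KKT} asked whom the marketer should address. Babichenko and Barman~\cite{BB}, working in the private persuasion model of~\cite{AB}, asked what she should tell them. The marketer, or \emph{sender}, knows the quality of the product and commits to a policy for sending a private signal to each of $n$ Bayesian \emph{agents}. Her utility is a monotone function $V$ of the set of agents who adopt, and this function summarizes the ensuing spread of influence. The central question of~\cite{BB} is what fraction of the optimal revenue an efficiently computable policy can secure.

For two states of nature, the answer in~\cite{BB} is $1-1/e$ if $V$ is submodular and $1$ if $V$ is anonymous. Dughmi and Xu~\cite{DX} extended both results to many states, the first with a small additive loss, and also solved the supermodular case.

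Basic models of influence fall outside all three classes. Suppose that each further consumer buys once two of her friends have bought, a rule known as \emph{complex contagion}~\cite{CM}. The second friend complements the first, while the third only substitutes for them. The sender therefore wants her recommendations to be correlated positively in some places and negatively in others, and overlapping neighborhoods put these wishes in conflict. For the seeding problem of~\cite{KKT}, complementarities are very costly. One round of this rule already contains densest $k$-subgraph, which is hard to approximate within almost polynomial factors under the Exponential Time Hypothesis~\cite{Man}. We show that persuasion behaves much better, and we answer the question of~\cite{BB} for every finite family of monotone local interactions.

\medskip\noindent
{\bf Our Results and Techniques:} Throughout, actions are binary, agents impose no externalities on each other, and the states are listed in the input. Our guarantees are multiplicative, and the agents' incentive constraints hold exactly.

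Fix a finite family $\Gamma$ of nonnegative monotone functions of $r$ bits. A \emph{$\Gamma$-utility} is a nonnegative combination of such functions applied to tuples of agents. We define a constant $\alpha_\Gamma>0$ and give a randomized $(\alpha_\Gamma-\eps)$-approximation for any number of states (Theorem~\ref{thm:local}). We show that a ratio of $\alpha_\Gamma+\eps$ is Unique-Games-hard (UG-hard) with two states (Theorem~\ref{thm:localhard}). In this sense two states are always as hard as many. We also show that $\alpha_\Gamma=1$ if and only if $\Gamma$ is supermodular, and that $\alpha_\Gamma=\Theta(\log r/r)$ for the family of all monotone Boolean functions (Theorem~\ref{thm:values}).

The proofs build on Raghavendra's theory of constraint satisfaction~\cite{Rag,RS}, and two obstacles have to be removed. First, the rounding in that theory loses a small fraction of the total weight of the terms. In persuasion the agents may be extremely hard to convince, to very different degrees, and the optimum can be exponentially smaller than the total weight. We separate the scales of the instance and enlarge each one by taking a union of independent copies of the semidefinite solution. Second, a hard instance has to prescribe an adoption probability for every single agent without disclosing the hidden solution. We arrange this by randomly translating the labeling of a unique game.

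Our second main result concerns \emph{threshold utilities}. Each further consumer listens to at most $r$ agents and buys if the weighted number of adopters among them reaches her threshold. This class contains all sums of monotone anonymous functions of at most $r$ agents each. We obtain the ratio $1/(\ln r+O(\ln^{2/3}r))$ for any number of states, with $r$ part of the input (Theorem~\ref{thm:thr}). We prove that $(1+\eps)/\ln r$ is NP-hard for all large constant $r$ (Theorem~\ref{thm:thrhard}). With two states the policy is explicit: draw one random scale, and then signal to the agents independently. It uses no information about the network other than $r$. So, in the worst case, knowing the network improves the ratio of an efficient sender by a factor of only $1+o(1)$. The restriction to one round is needed, since for two rounds it is UG-hard to beat $O(\log r/r)$, where $r$ bounds the number of agents on which a final decision depends.

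\subsection{Additional Related Work}

Bayesian persuasion originates in~\cite{KG}. The link between private persuasion and the concave closure, on which we rely throughout, is due to~\cite{BB}. Dughmi and Xu~\cite{DX} show that \emph{exact} persuasion with many states is equivalent to maximizing the utility plus an additive function. They also give an oblivious $(1-1/e)$-approximate policy for two states and submodular utilities. Exact algorithms are known for several voting rules, including elections with disjoint districts~\cite{CCG,CG}. The concave closure is a multimarginal transport problem; see~\cite{ABS} for the connection between transport and persuasion, \cite{AlB} for hardness results, and \cite{KLLY} for semidefinite relaxations.

The closest results on approximation concern constraint satisfaction with one global cardinality constraint. Raghavendra and Tan~\cite{RT} round semidefinite hierarchies for these problems. Ghoshal and Lee~\cite{GL} turn hierarchy gaps into hardness under the Small-Set Expansion Hypothesis, with a loss that grows as the allowed density tends to zero. Our problem has one constraint per agent and is solved by a distribution, and the two bounds meet without any restriction on the densities.

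Guessing a scale on a logarithmic range, and superposing scales to prove hardness, are familiar from unique coverage~\cite{DFHS,GuL}. Our threshold policy also resembles priority sampling~\cite{DLT}. The partition of long codes by the value of one coordinate, used in Section~\ref{sec:thrhard}, follows the reduction of~\cite{KLMM} that underlies the hardness result in~\cite{BB}.

\section{Notations and Preliminaries}\label{sec:pre}

There are agents $[n]$ and a finite set of states $\Omega$ with common prior $\lambda$. In state $\omega$, agent $i$ gains $d_i(\omega)\in\mathbb{Q}$ from adopting rather than not adopting. If the set of adopters is $S$, the sender receives $V_\omega(S)\ge0$, where $V_\omega$ is monotone. A \emph{policy} assigns to each state a joint distribution of $n$ private signals. An agent adopts if and only if her expected gain, given her signal, is nonnegative. The \emph{revenue} is the sender's expected utility, and $\OPT$ is its maximum. Our algorithms output an efficient sampler for the signals. If the algorithm itself is randomized, its guarantee is in expectation.

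A random set $S\subseteq[n]$ \emph{respects} $a\in\R_+^n$ if $\Pr[i\in S]\le a_i$ for all $i$. The \emph{concave closure} of $V$ is
\[
V^+(a):=\max\{\E\, V(S): S\text{ respects }a\}.
\]
It is concave and nondecreasing in $a$. Let $P$ be the polytope of families $(a^\omega)_{\omega\in\Omega}$ of vectors in $[0,1]^n$ with $\sum_\omega\lambda_\omega d_i(\omega)a_i^\omega\ge0$ for all $i$. The next lemma is essentially in~\cite{BB,DX}.

\begin{lemma}\label{lem:closure}
$\OPT=\max_{(a^\omega)\in P}\sum_\omega\lambda_\omega V_\omega^+(a^\omega)$. Moreover, let $(a^\omega)\in P$ and let $S_\omega$ respect $a^\omega$. The policy that recommends adoption in state $\omega$ to $S_\omega\cup\{i:d_i(\omega)\ge0\}$ has revenue at least $\sum_\omega\lambda_\omega\E\, V_\omega(S_\omega)$.
\end{lemma}

\begin{proof}
For any policy, let $a_i^\omega$ be the probability that $i$ adopts in state $\omega$. Summing her optimality condition over the signals at which she adopts shows that $(a^\omega)\in P$. This bounds $\OPT$ from above. In the stated policy, the probability $y_i^\omega$ of a recommendation satisfies $d_i(\omega)y_i^\omega\ge d_i(\omega)a_i^\omega$ in every state. Hence every recommendation to adopt is followed, and monotonicity gives the rest.
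\end{proof}

In the two-state model of~\cite{BB} we have $d_i(\omega_0)<0\le d_i(\omega_1)$, $\lambda_{\omega_1}=\gamma$, and a state-independent utility $V$. Then
\begin{equation}\label{eq:two}
\OPT=\gamma V([n])+(1-\gamma)V^+(a),\qquad a_i=\min\Big\{1,\frac{\gamma\, d_i(\omega_1)}{(1-\gamma)|d_i(\omega_0)|}\Big\}.
\end{equation}
The number $a_i$ is the \emph{persuasion level} of $i$. Every $a\in[0,1]^n$ arises for every $\gamma$, by taking $d_i(\omega_0)=-\gamma$ and $d_i(\omega_1)=(1-\gamma)a_i$. Our reductions produce $V\le1$ and separate two constant values of $V^+(a)$. With a small constant $\gamma$, they give arbitrarily nearly the same gap for $\OPT$. We therefore prove hardness for the concave closure. The value of a sampler on these instances can be estimated by sampling, so the bounds apply to finding good recommendations as well, under randomized reductions.

\paragraph{Projection games.} A projection game is a distribution over edges $(u,v,\pi)$ of a bipartite graph, where $\pi:\Sigma'\to\Sigma$. A labeling $\ell$, with $\ell(u)\in\Sigma$ and $\ell(v)\in\Sigma'$, \emph{satisfies} an edge if $\pi(\ell(v))=\ell(u)$. The \emph{value} of the game is the largest probability of satisfying a random edge. A random $u$, and a random edge at $u$, refer to the marginal and conditional distributions. Write $R=|\Sigma|$. The game is \emph{2-to-1} if every $\pi$ is exactly two-to-one.

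\begin{theorem}[\cite{DKKMS,KMS}]\label{thm:2to1}
For every $\delta>0$ there is a constant $R\ge1/\delta$ such that it is NP-hard to distinguish 2-to-1 games of value at least $1-\delta$ from those of value at most $\delta$.
\end{theorem}

In a \emph{translation game}, $\Sigma=\Sigma'$ is an abelian group and every $\pi$ is a translation. The Unique Games Conjecture~\cite{Khot} is equivalent to the statement of Theorem~\ref{thm:2to1} for translation games; this follows from~\cite{KKMO} by passing to the bipartite double cover. \emph{UG-hard} means NP-hard if the conjecture holds. A proof of the conjecture appears in the recent preprint~\cite{OAI}, and granting it, ``UG-hard'' can be read as ``NP-hard''. Our result for threshold utilities needs only Theorem~\ref{thm:2to1}.

For a function $f$ on a product probability space, $f=\sum_Tf^{=T}$ is its orthogonal (Efron--Stein) decomposition; see~\cite{OD}. We write $\Inf_\sigma^{\le D}(f)=\sum_{T\ni\sigma,\,|T|\le D}\|f^{=T}\|_2^2$. This quantity is convex in $f$, and its sum over $\sigma$ is at most $D$ if $0\le f\le1$. Both reductions use the following standard decoding step.

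\begin{lemma}\label{lem:decode}
In a game of value at most $\delta$, let $I_v(\sigma)\ge0$ satisfy $\sum_\sigma I_v(\sigma)\le B$ for all $v$. Call $u$ \emph{$\kappa$-marked} if, for some $\tau\in\Sigma$, the mean of $\sum_{\sigma\in\pi^{-1}(\tau)}I_v(\sigma)$ over a random edge at $u$ is at least $\kappa$. Then a random $u$ is $\kappa$-marked with probability at most $B\delta/\kappa$.
\end{lemma}

\begin{proof}
Label each marked $u$ by its $\tau$, and give $v$ the label $\sigma$ with probability at least $I_v(\sigma)/B$. A random edge at a marked vertex is satisfied with probability at least $\kappa/B$.
\end{proof}

\section{Local Utilities}\label{sec:local}

Fix a finite family $\Gamma$ of monotone functions $\varphi:\{0,1\}^r\to\mathbb{Q}_+$, not all identically zero. After scaling, their values lie in $[0,1]$. A \emph{$\Gamma$-utility} is an explicitly listed sum
\[
V(S)=\sum_ew_e\varphi_e(S),\qquad w_e\in\mathbb{Q}_+,
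\]
in which each \emph{term} has the form $\varphi_e(S)=\varphi(1_S(i_1),\dots,1_S(i_r))$ with $\varphi\in\Gamma$. An agent may occur in a term more than once. Let $N_e$ be the set of agents in term $e$, and let $W=\sum_ew_e$. For every $\zeta\ge0$,
\begin{equation}\label{eq:lip}
V^+(a+\zeta\mathbf 1)\le V^+(a)+r\zeta W.
\end{equation}
Indeed, a random set that respects $a+\zeta\mathbf1$ can be made to respect $a$ by deletions that affect each agent with probability at most $\zeta$.

Put $\chi_0(S)=1$ and $\chi_i(S)=2\cdot1_S(i)-1$. A \emph{relaxed solution} at $a$ consists of a distribution $\mu_e$ on the subsets of $N_e$ for each $e$, and a positive semidefinite matrix $M$, indexed by $\{0\}\cup[n]$ and with unit diagonal, such that
\[
M_{ij}=\E_{\mu_e}[\chi_i\chi_j]\quad\text{for all $e$ and } i,j\in N_e\cup\{0\},\qquad \frac{1+M_{0i}}2\le a_i\quad\text{for all } i\in[n].
\]
We call $(1+M_{0i})/2$ the \emph{marginal} of $i$, and $\sum_ew_e\E_{\mu_e}\varphi_e$ the \emph{value}. Let $V^*(a)$ be the largest value. This is a semidefinite program, and $V^+(a)\le V^*(a)$. Define
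\[
\alpha_\Gamma:=\inf\Big\{\frac{V^+(a)}{V^*(a)}: V\text{ is a $\Gamma$-utility and }V^*(a)>0\Big\}.
\]

\subsection{Approximation Algorithm for Local Utilities}

\begin{theorem}\label{thm:local}
Fix $\Gamma$ as above and $\eps>0$. Then $\alpha_\Gamma>0$, and there is a randomized polynomial-time algorithm that, given an instance with any number of states in which every $V_\omega$ is a $\Gamma$-utility, finds a policy with expected revenue at least $(\alpha_\Gamma-\eps)\OPT$.
\end{theorem}

\noindent\emph{Proof outline.} We first round a relaxed solution with an additive loss proportional to $W$, by merging the agents into a constant number of types. We then group the terms into bands according to how often they can be positive. Each band is served on its own rare event, on which the additive loss is harmless. The probabilities of these events fall so quickly that an agent's marginal is spent almost entirely in one band.

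\subsubsection{Proof of Theorem~\ref{thm:local}}

The first lemma adapts the variable folding of Raghavendra and Steurer~\cite{RS} so that it respects marginals.\footnote{We suppress the exponentially small errors of semidefinite programming. Once the agents whose marginals are forced to be zero are removed, our programs have a strictly feasible point given by independent recommendations. The ellipsoid method then returns exactly feasible rational solutions. A positive optimum is at least $2^{-\mathrm{poly}}$, since the sender can recommend to all remaining agents at once with such a probability.}

\begin{lemma}\label{lem:add}
Fix $\eta>0$. Given a $\Gamma$-utility $V$ and $a\in[0,1]^n$, one can find in randomized polynomial time a distribution that respects $a$ and has expected value at least $\alpha_\Gamma V^*(a)-\eta W$.
\end{lemma}

\begin{proof}
Let $\xi$ be a small constant and $\zeta=(r+1)^2\xi$. Compute an optimal relaxed solution and write $M$ as a Gram matrix of unit vectors. Project these vectors randomly to a constant dimension, as in the Johnson--Lindenstrauss lemma, and round them to a finite net of the unit sphere. This gives unit vectors $z_0,\dots,z_n$, from a set whose size depends only on $\xi$, such that each inequality $|\langle z_i,z_j\rangle-M_{ij}|\le\xi$ holds with probability at least $1-\xi$. Call $e$ \emph{good} if it holds for all $i,j\in N_e\cup\{0\}$. Each term is good with probability at least $1-\zeta$.

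The \emph{type} of $i$ is $(z_i,b_i)$, where $b_i$ is $a_i$ rounded down to a multiple of $\xi$. Keep the good terms and replace each agent in them by her type. The result is a $\Gamma$-utility $V'$ on a constant number of types. We build a relaxed solution for it.

For a good $e$, choose one representative in $N_e$ of each of the $k$ types that occur in it. Let $\nu_e$ be the marginal of $\mu_e$ on the representatives. Two agents of $N_e$ with the same type have $M_{ij}\ge1-\xi$, so they disagree under $\mu_e$ with probability at most $\xi/2$. Hence the merged term has expectation at least $\E_{\mu_e}\varphi_e-\zeta$ under $\nu_e$. Define
\[
\nu_e'=(1-\zeta)\nu_e+2^{-k}\Big(\zeta+(1-\zeta)\sum_{i<j}\big(\langle z_i,z_j\rangle-M_{ij}\big)\chi_i\chi_j\Big),
\]
where $i,j$ range over the representatives and $0$. The large bracket is nonnegative. The functions $\chi_i\chi_j$ are orthonormal and have mean zero under the uniform measure. So $\nu_e'$ is a distribution, $\nu_e'\ge(1-\zeta)\nu_e$, and $\E_{\nu_e'}[\chi_i\chi_j]=(1-\zeta)\langle z_i,z_j\rangle$ for $i\ne j$.

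These moments agree with the positive semidefinite matrix $(1-\zeta)(\langle z_i,z_j\rangle)+\zeta I$, indexed by $0$ and the types of $V'$. The marginal of the type of $i$ is at most $a_i+(\xi+\zeta)/2\le b_i+2\zeta$. By \eqref{eq:lip} and the definition of $\alpha_\Gamma$,
\[
(V')^+(b)\ge\alpha_\Gamma\,(V')^*(b+2\zeta\mathbf1)-2r\zeta W\ge\alpha_\Gamma\sum_{e\text{ good}}w_e\E_{\mu_e}\varphi_e-(2r+2)\zeta W.
\]
The left side is a linear program with constantly many variables. Solve it, draw a set of types, and select all agents of those types. This respects $a$, and the expected value is at least $\alpha_\Gamma V^*(a)-(2r+3)\zeta W$.
\end{proof}

Next we note that two operations on random sets also apply to relaxed solutions.

\begin{lemma}\label{lem:ops}
Each of the following turns the local distributions of a relaxed solution into those of another relaxed solution.
\begin{enumerate}
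\item[(a)] Delete a given agent from every sampled set. Her marginal becomes $0$.
\item[(b)] Replace every $\mu_e$ by the law of the union of $K$ independent samples. Each marginal $p$ becomes $1-(1-p)^K\le\min\{1,Kp\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Change variables from $\chi_i$ to $(\chi_0-\chi_i)/2$, the indicator of $i\notin S$, and keep $\chi_0$. This invertible linear map turns $M$ into a matrix $H$. The requirements on $M$ become $H\succeq0$, $H_{00}=1$, $H_{0i}=H_{ii}$, and $H_{ij}=\Pr_{\mu_e}[i\notin S,\,j\notin S]$ for $i,j\in N_e$. The marginal of $i$ is $1-H_{ii}$. Operation (a) sets a row and the matching column to zero. Operation (b) raises every entry to the power $K$, which preserves positive semidefiniteness by the Schur product theorem.
\end{proof}

We can now remove the additive loss.

\begin{lemma}\label{lem:mult}
We have $\alpha_\Gamma>0$. For fixed $\eps>0$, given a $\Gamma$-utility $V$ and $a\in[0,1]^n$, one can find in randomized polynomial time a distribution that respects $a$ and has expected value at least $(\alpha_\Gamma-O_\Gamma(\eps))V^*(a)$.
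\end{lemma}

\begin{proof}
Assume that $q=1/\eps$ is an integer larger than $2r$. Fix an optimal relaxed solution $(\mu_e)$. The \emph{scale} $s_e$ of a term is the largest $s\in(0,1]$ with $\varphi_e(\{i:a_i\ge s\})>0$, or $0$ if there is none. If $s_e<1$, then every set on which $\varphi_e$ is positive contains some $i\in N_e$ with $a_i\le s_e$. Hence, in all cases,
\begin{equation}\label{eq:upper}
\E_{\mu_e}\varphi_e\le\Pr_{\mu_e}[\varphi_e>0]\le rs_e.
\end{equation}
Let $c$ be the least positive value of a function in $\Gamma$. The random set $\{i:a_i\ge U\}$, with $U$ uniform in $[0,1]$, shows that
\begin{equation}\label{eq:lower}
c\sum_ew_es_e\le V^+(a)\le V^*(a).
\end{equation}
Together these give $\alpha_\Gamma\ge c/r$. We discard the terms of scale $0$.

\emph{The bands.} We use a random shift, in the manner of~\cite{HM}. Draw $h$ uniformly from $[q]$. Put $t_0=1$ and $t_j=\eps^{3(h+(j-1)q)}$ for $j\ge1$. Band $0$ consists of the terms with $s_e>t_1/\eps^2$. For $j\ge1$, band $j$ consists of those with
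\[
t_{j+1}/\eps^2<s_e\le\eps t_j.
\]
A term lies in no band only if $s_e\in(\eps^{3k+1},\eps^{3k-2}]$ for some $k\equiv h\pmod q$. These intervals are disjoint for distinct $k$, so this has probability at most $\eps$.

Let $V_j$ be the weighted sum of the terms in band $j$. Put $a_i^j=\min\{1,a_i/t_j\}$ if $a_i\ge t_{j+1}/\eps$, and $a_i^j=0$ otherwise. We claim that
\begin{equation}\label{eq:band}
t_jV_j^*(a^j)\ge\sum_{e\text{ in band }j}w_e\big(\E_{\mu_e}\varphi_e-2r^2\eps s_e\big).
\end{equation}
First delete the agents with $a_i<t_{j+1}/\eps$. For a term $e$ of the band, each of them has marginal below $\eps s_e$. So its new expectation $m_e$ is at least $\E_{\mu_e}\varphi_e-r\eps s_e$, and it is positive with some probability $p\le rs_e$. Then take the union of $K=1/t_j$ independent samples. By Lemma~\ref{lem:ops}, this gives a relaxed solution at $a^j$. Consider the event that $\varphi_e$ is positive on exactly one sample. By monotonicity, the expectation on the union is at least
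\[
K(1-p)^{K-1}m_e\ge K\big(1-(K-1)p\big)m_e\ge K(1-r\eps)m_e.
\]
The last step holds because either $K=1$ or $s_e\le\eps/K$. With \eqref{eq:upper}, this proves \eqref{eq:band}.

\emph{Combining the bands.} For each nonempty band, apply Lemma~\ref{lem:add} to $(V_j,a^j)$ with $\eta=\eps^{3q}$, and let $S_j$ be the resulting random set. Every term of the band has $\eta t_j\le t_{j+1}\le\eps s_e$. Therefore
\[
t_j\,\E\, V(S_j)\ge\sum_{e\text{ in band }j}w_e\big(\alpha_\Gamma\E_{\mu_e}\varphi_e-(2r^2+1)\eps s_e\big).
\]
Output $S_j$ with probability $(1-2\eps)t_j$, and the empty set otherwise. This is possible since $\sum_jt_j\le1+2\eps$. Summing over the bands, averaging over $h$ and using \eqref{eq:lower} gives the stated value.

It remains to check the marginals. An agent with $a_i=0$ is never selected. Otherwise let $k$ be the least index with $a_i\ge t_{k+1}/\eps$. Then
\[
\sum_jt_ja_i^j\le a_i+\sum_{j>k}t_j\le a_i+2t_{k+1}\le(1+2\eps)a_i,
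\]
so the output respects $a$.
\end{proof}

To finish the proof of Theorem~\ref{thm:local}, maximize $\sum_\omega\lambda_\omega V_\omega^*(a^\omega)$ over $P$. This is one semidefinite program, and its value is at least $\OPT$. Apply Lemma~\ref{lem:mult} in each state, use the policy of Lemma~\ref{lem:closure}, and rescale $\eps$. \qed

\subsection{Hardness of Approximation for Local Utilities}

\begin{theorem}\label{thm:localhard}
Fix $\Gamma$ as above and $\eps>0$ with $\alpha_\Gamma+\eps\le1$. It is UG-hard to approximate $\OPT$ within a factor of $\alpha_\Gamma+\eps$, even with two states and a state-independent $\Gamma$-utility.
\end{theorem}

We use the invariance principle of~\cite{MOO}, in its form for vectors of polynomials and Lipschitz test functions~\cite[Section~3]{IM}.

\begin{theorem}[\cite{MOO,IM}]\label{thm:inv}
Let $Y=(Y_i)$ be a finitely supported random vector with mean zero, and let $Z$ be a centered Gaussian vector with the same covariance. For all $D$ and $\eta>0$ there is $\kappa>0$ with the following property. Take independent copies $Y^\tau$ and $Z^\tau$, for $\tau$ in any finite set. Let $Q_i$ be multilinear polynomials of degree at most $D$, and write $Q_i(Y)=Q_i((Y_i^\tau)_\tau)$. If every $Q_i(Y)$ has variance at most $1$ and all influences at most $\kappa$, then
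\[
\big|\E\,\Psi\big((Q_i(Y))_i\big)-\E\,\Psi\big((Q_i(Z))_i\big)\big|\le\eta
\]
for every $\Psi$ that is $1$-Lipschitz in each coordinate.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:localhard}]
Choose a $\Gamma$-utility $V$ with $W=1$ and a vector $a$ such that $V^+(a)<(\alpha_\Gamma+\eps)V^*(a)$. Let $[k]$ be the agents that occur in its terms. Mix an optimal relaxed solution slightly with the uniform one, whose matrix is $I$, and then perturb it to a rational solution. Let $(\mu_e),M$ be the result, with marginals $p_i\in(0,1)$ and value $C$. By \eqref{eq:lip}, we can keep
\begin{equation}\label{eq:gap}
V^+(p)<(\alpha_\Gamma+\eps)C.
\end{equation}
Fix a small rational $\eta>0$ and an integer $D$ with $r(1-\eta)^D\le\eta$. Take $\kappa$ from Theorem~\ref{thm:inv}, small enough for the centered indicator vector of every $\mu_e$. Finally take a translation game with gap $1-\delta$ versus $\delta$, where $\delta\le\min\{\eta,\eta\kappa/(kD)\}$.

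\emph{Construction.} The agents are the triples $(v,i,x)$ with $i\in[k]$ and $x\in\{0,1\}^\Sigma$. The persuasion level of $(v,i,x)$ is $|x|/R$, the fraction of ones in $x$. The utility $\widetilde V$ is the expectation of the following random term, which is the dictatorship test of~\cite{Rag}.
\begin{enumerate}
\item Choose a random $u$, and choose $e$ with probability $w_e$.
\item For each $\tau\in\Sigma$ independently, draw the bits $(y^i(\tau))_{i\in N_e}$ from $\mu_e$.
\item For each $i\in N_e$ independently, choose a random edge $(u,v_i,\pi_i)$ at $u$. Obtain $\tilde y^i$ from $y^i$ by resampling each bit, with probability $\eta$, as a $p_i$-biased bit.
\item Substitute the agent $(v_i,i,\tilde y^i\circ\pi_i)$ for $i$ in $\varphi_e$.
\end{enumerate}
Since $k$, $r$ and $R$ are constants, $\widetilde V$ is a $\Gamma$-utility of polynomial size.

\emph{Completeness.} Let $\ell$ have value at least $1-\delta$. Draw $s\in\Sigma$ uniformly and put
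\[
S=\{(v,i,x):x(\ell(v)+s)=1\}.
\]
Each agent lies in $S$ with probability exactly $|x|/R$. If the $i$th edge is satisfied, the $i$th agent of the term lies in $S$ if and only if $\tilde y^i(\ell(u)+s)=1$. Except with probability $r(\delta+\eta)$, all these edges are satisfied and none of these bits is resampled. Hence $\E\,\widetilde V(S)\ge C-2r\eta$.

\emph{Soundness.} Suppose the game has value at most $\delta$, and first fix a set $S$. View $f_{v,i}(x)=1_S(v,i,x)$ as a function on the $p_i$-biased cube. Apply Lemma~\ref{lem:decode} with $I_v(\sigma)=\sum_i\Inf_\sigma^{\le D}(f_{v,i})$ and $B=kD$. A random $u$ is $\kappa$-marked with probability at most $\eta$.

For each $u$, let $g_i(y)=\E\, f_{v,i}(\tilde y\circ\pi)$, where the mean is over the edge at $u$ and the resampling. Put $m_u=(\E\, g_i)_{i\in[k]}$. Given $u$, the random term has expectation
\[
\widetilde V_u(S)=\sum_ew_e\,\E\,\Phi_e\big((g_i(y^i))_{i\in N_e}\big),
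\]
where $\Phi_e$ is the multilinear extension of the set function $\varphi_e$. Extend $\Phi_e$ to real arguments by clipping them to $[0,1]$. It is then $1$-Lipschitz in each coordinate.

Let $u$ be unmarked. Let $Q_i$ be the part of $g_i$ of degree at most $D$, written as a polynomial in the variables $y(\tau)-p_i$. Resampling multiplies the component on $T$ by $(1-\eta)^{|T|}$. So $\|g_i-Q_i\|_2\le\eta/r$, and by convexity all influences of $Q_i$ are at most $\kappa$.

The matrix $\frac14(M_{ij}-M_{0i}M_{0j})_{i,j\in[k]}$ is positive semidefinite, being a multiple of a Schur complement. On each $N_e$ it is the covariance matrix of $\mu_e$. Draw independent centered Gaussian vectors $Z^\tau\in\R^k$ with this covariance. Then form $T\subseteq[k]$ by including each $i$ independently with probability $Q_i(Z)$, clipped to $[0,1]$. Apply Theorem~\ref{thm:inv} to the clipping function and to each $\Phi_e$. It shows that $T$ respects $m_u+2\eta\mathbf1$ and that $\E\, V(T)\ge\widetilde V_u(S)-2\eta$. By \eqref{eq:lip},
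\[
\widetilde V_u(S)\le V^+(m_u)+(2r+2)\eta.
\]

Now let $S$ be random and respect the persuasion levels. The string $\tilde y^i\circ\pi$ is $p_i$-biased, so its expected fraction of ones is $p_i$. Thus $\E_S\, m_u\le p$ for every $u$. Since $V^+$ is concave and nondecreasing,
\[
\E\,\widetilde V(S)\le V^+(p)+(2r+3)\eta.
\]
For small $\eta$, the theorem follows from \eqref{eq:gap} and \eqref{eq:two}.
\end{proof}

\subsection{The Range of the Optimal Ratio}

\begin{theorem}\label{thm:values}
\begin{enumerate}
\item[(a)] $\alpha_\Gamma=1$ if and only if every function in $\Gamma$ is supermodular.
\item[(b)] If $\Gamma$ consists of all monotone Boolean functions of $r$ bits, then $\alpha_\Gamma=\Theta(\log r/r)$. The upper bound holds already for a single function that is an OR of at most $r^2$ ANDs.
\end{enumerate}
\end{theorem}

Since AND and OR are threshold rules, the function in (b) is realized by two rounds of threshold contagion.

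\begin{proof}
(a) The random set $\{i:a_i\ge U\}$ maximizes the expectation of every monotone supermodular function among the random sets that respect $a$~\cite{Lov,AB}. Applying this to each term gives $V^+=V^*$ when $\Gamma$ is supermodular.

Otherwise, fixing all but two arguments of some $\varphi\in\Gamma$ gives a function $A+Bx+Cy-Dxy$ with $D>0$. Fix those arguments using two agents of levels $0$ and $1$. Add three agents of level $1/2$, with one term for each ordered pair of them. By monotonicity, some optimal random set meets all levels with equality. If $X$ counts its members among the three, then $\E\binom X2\ge\E X-1=1/2$. Hence $V^+\le6A+3(B+C)-D$. In the relaxation, give the three agents unit vectors that have mutual inner products $-1/2$ and are orthogonal to the vector of index $0$. Each pair is then jointly selected with probability $1/8$, so $V^*\ge6A+3(B+C)-3D/4>V^+$.

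(b) For the upper bound we use pairwise independence, as in~\cite{AM}. Let $r$ be large. Take a prime $q\in(r/2,r]$ and a set $B\subseteq\mathbb F_q$ of size $s=\lceil2\log_2q\rceil$. Put $C_{g,h}=\{i\in\mathbb F_q:gi+h\in B\}$. Let $\varphi(S)=1$ if $S\supseteq C_{g,h}$ for some $g\ne0$ and $h$, and $\varphi(S)=0$ otherwise. Let $V$ be the average of $\varphi$ over all permutations of the $q$ agents, and let every level be $s/q$. For uniform $g,h\in\mathbb F_q$, the set $C_{g,h}$ has the same first and second moments as independent sampling with probability $s/q$. Its permuted copies therefore form a relaxed solution, of value at least $1-1/q$. A fixed set of density $p$ has $V(S)\le\min\{1,q^2p^s\}\le\min\{1,(2p)^s\}\le2p$. So $V^+\le2s/q$.

For the lower bound, draw $t$ uniformly from $(0,2]$ and select each $i$ independently with probability $\min\{1,a_i/t\}^2$. This respects $a$. Fix a term with $\beta=\E_{\mu_e}\varphi_e>0$, and fix $t\le\beta\ln r/(8r)$. All agents with $a_i\ge t$ are selected. Draw a set from $\mu_e$ conditioned on $\varphi_e=1$, and let $C$ consist of its members with $a_i<t$. For such an agent, $\Pr[i\in C]\le a_i/\beta\le\ln r/(8r)$. Since $z(1+2\ln(1/z))\le2$ on $(0,1]$,
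\[
\E\sum_{i\in C}\Big(1+2\ln\frac t{a_i}\Big)\le\frac{2rt}\beta\le\frac{\ln r}4.
\]
Call an outcome $C$ \emph{cheap} if its sum is at most $\frac12\ln r$. This has probability at least $1/2$. A cheap set has at most $\frac12\ln r$ members, and our policy selects all of them with probability at least $r^{-1/2}$, which makes the term equal to $1$.

If the empty set is a cheap outcome, the term is surely $1$. Otherwise take a maximal family of $J$ disjoint cheap sets. Its union meets every cheap set, so $\frac12\le J\cdot\frac{\ln r}2\cdot\frac{\ln r}{8r}$. The term is therefore $1$ with probability at least $1-\exp(-8\sqrt r/\ln^2r)\ge1/2$. Integrating over $t$ gives expectation at least $\beta\ln r/(32r)$.
\end{proof}

\section{Threshold Utilities}\label{sec:thr}

A \emph{threshold utility of in-degree $r$} is an explicitly listed sum
\[
V(S)=\sum_ew_e\,\mathbf 1\Big[\sum_{i\in S\cap N_e}b_{e,i}\ge\theta_e\Big],\qquad|N_e|\le r,\quad w_e,b_{e,i},\theta_e\in\mathbb Q_+.
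\]
Term $e$ is a consumer who is influenced by the agents in $N_e$. It \emph{fires} when its threshold is reached. Every nonnegative nondecreasing function of $|S\cap N|$ is a nonnegative combination of $|N|+1$ such terms.

\subsection{Approximation Algorithm for Threshold Utilities}

\begin{theorem}\label{thm:thr}
Suppose every $V_\omega$ is a threshold utility of in-degree $r\ge2$, where $r$ and the number of states are part of the input. One can find in polynomial time a policy with revenue at least
\[
\frac{\OPT}{\ln r+O(\ln^{2/3}r)}.
\]
In the two-state model \eqref{eq:two}, this guarantee is attained by a policy that depends only on $r$ and the persuasion levels.
\end{theorem}

\noindent\emph{Proof outline.} Each term has a preferred density of recommendations: just enough to reach its threshold, as often as possible. The policy draws a random density. An agent matters only on a range of densities of logarithmic length about $\ln r$, and this is the factor we lose. A differential inequality shows that averaging over the densities recovers almost the whole value of every term, so no further constant is lost.

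\subsubsection{Proof of Theorem~\ref{thm:thr}}

Put $\eps=1/\lceil10\ln^{1/3}r\rceil$ and $L=\lceil\ln r+\eps^{-2}\rceil$, and define
\[
\psi(z)=\begin{cases}0&\text{if }z<\eps^2/r,\\ z&\text{if }\eps^2/r\le z<\eps^2,\\ 1&\text{if }z\ge\eps^2.\end{cases}
\]
For $a\in[0,1]^n$, the random set $S(a)$ is generated as follows. Draw $t$ uniformly from $(0,L]$, and then include each $i$ independently with probability $\psi(a_i/t)$. This set respects $a$, because
\[
\int_0^\infty\psi(a_i/t)\,dt=a_i\int_0^\infty\frac{\psi(z)}{z^2}\,dz=a_i(\ln r+\eps^{-2}).
\]

Consider one term $(N,b,\theta)$, and write $b(A)=\sum_{i\in A}b_i$. For $A\subseteq N$ with $b(A)<\theta$, put $c_i^A=\min\{1,b_i/(\theta-b(A))\}$. Every $S\subseteq N$ that fires the term has $\sum_{i\in S\setminus A}c_i^A\ge1$. So if a random set respects $a$ and fires the term with probability $\beta$, then
\begin{equation}\label{eq:cover}
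\sum_{i\in N\setminus A}c_i^Aa_i\ge\beta.
\end{equation}
These are the knapsack-cover inequalities of~\cite{CFLP}. We need only one of them. Call $\beta\in[0,1]$ \emph{certified at $a$} if the set $A=\{i\in N:a_i\ge\eps\beta\}$ satisfies either $b(A)\ge\theta$ or \eqref{eq:cover}.

\begin{lemma}\label{lem:fire}
If $\beta$ is certified at $a$, then $S(a)$ fires the term with probability at least $(1-3\eps)\beta/L$.
\end{lemma}

\begin{proof}
Assume $\beta>0$. We count only the values $t=\beta/s$ with $s\in[\eps,1/\eps]$, all of which lie in $(0,L]$. For these values every agent of $A$ is included. If $b(A)\ge\theta$, the term fires with probability at least $(1/\eps-\eps)\beta/L$, and we are done.

Otherwise write $c_i=c_i^A$ and $y_i=a_i/\beta$, and let $B=\{i\in N\setminus A:y_i\ge\eps/r\}$. By \eqref{eq:cover}, $\sum_{i\in B}c_iy_i\ge1-\eps$. For $i\in B$ we have $\eps^2/r\le sy_i<1$, and so $\psi(sy_i)\ge sy_i$. Let $T_s\subseteq B$ contain each $i$ independently with probability $sy_i$, and put $F(s)=\Pr[c(T_s)\ge1]$. If $c(T)\ge1$, then $A\cup T$ fires the term. The firing probability is therefore at least
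\[
\frac\beta L\int_\eps^{1/\eps}\frac{F(s)}{s^2}\,ds.
\]

Let $f(T)=\min\{1,c(T)\}$ and $g(s)=\E f(T_s)$. The expectation is multilinear in the probabilities $sy_i$, so differentiation gives
\[
g(s)-sg'(s)=\E\Big[f(T_s)-\sum_{i\in T_s}\big(f(T_s)-f(T_s\setminus\{i\})\big)\Big].
\]
The bracket is $0$ when $c(T_s)<1$, and it is always at most $1$. Hence $F(s)/s^2\ge-(g(s)/s)'$, and
\[
\int_\eps^{1/\eps}\frac{F(s)}{s^2}\,ds\ge\frac{g(\eps)}\eps-\eps\, g(1/\eps)\ge\frac{g(\eps)}\eps-\eps.
\]
Finally $f(T)\ge1-\prod_{i\in T}(1-c_i)$, which gives $g(\eps)\ge1-e^{-\eps(1-\eps)}\ge\eps(1-2\eps)$.
\end{proof}

With two states, let $a$ be the persuasion levels. The firing probabilities under an optimal random set satisfy all the inequalities \eqref{eq:cover}, so they are certified. Thus $\E\, V(S(a))\ge(1-3\eps)V^+(a)/L$, and $S(a)$ depends only on $a$ and $r$.

With many states, consider the linear program whose variables are $(a^\omega)\in P$ and a number $\beta_{\omega,e}\in[0,1]$ for each term $e$ of $V_\omega$. Its constraints are all the inequalities \eqref{eq:cover}, and its objective is $\sum_\omega\lambda_\omega\sum_ew_e\beta_{\omega,e}$. Its value is at least $\OPT$.

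As in~\cite{CFLP}, we do not solve it fully. Given a target $z$, run the ellipsoid method on the feasible points of objective value at least $z$. At each point, test the polynomially many explicit constraints, and test whether each $\beta_{\omega,e}$ is certified at $a^\omega$. A failed test supplies a violated constraint. If $z\le\OPT$ the polytope is nonempty, so in polynomial time we reach a point that passes every test. A positive $\OPT$ lies between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$. Trying the powers of $1-\eps$ in this range therefore gives a certified point of value at least $(1-\eps)\OPT$.

By Lemmas~\ref{lem:closure} and~\ref{lem:fire}, the sets $S(a^\omega)$ give revenue at least $(1-4\eps)\OPT/L$. This is the stated bound. To sample with finitely many bits, round $t$ up to an exponentially fine grid. Since $\psi$ is nondecreasing, no marginal grows and the loss is exponentially small. \qed

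\subsection{Hardness of Approximation for Threshold Utilities}\label{sec:thrhard}

We now show that Theorem~\ref{thm:thr} is tight, including its leading constant.

\begin{theorem}\label{thm:thrhard}
For every $\eps>0$ and every sufficiently large constant $r$, it is NP-hard to approximate $\OPT$ within a factor of $(1+\eps)/\ln r$ for threshold utilities of in-degree $r$. This holds with two states, a state-independent utility, equal persuasion levels, all $b_{e,i}=1$, and one common threshold.
\end{theorem}

\noindent\emph{Proof outline.} We superpose neighborhoods of many sizes, all with the same threshold. A good labeling of a 2-to-1 game partitions the agents into classes, each of which typically meets a neighborhood either not at all or just enough to fire it. The sender can then serve all sizes at once. Without a good labeling, any set has about the same density in the neighborhoods of all sizes. It then misses the threshold in the small neighborhoods and overshoots it wastefully in the large ones.

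\subsubsection{Proof of Theorem~\ref{thm:thrhard}}

Fix a rational $\eps\in(0,1/10)$ and a large integer $m$, and put $K=\lceil\ln^2m\rceil$. The notation $o(\cdot)$ refers to $m\to\infty$ with $\eps$ fixed. Take a 2-to-1 game from Theorem~\ref{thm:2to1}, with $\delta$ sufficiently small in terms of $m$ and $\eps$.

\emph{Construction.} The agents are the pairs $(v,x)$ with $x\in[m]^{\Sigma'}$. Each has persuasion level $1/m$. For an integer $G$ with $K\le G\le\eps m$, a random term of \emph{order $G$} is generated as follows.
\begin{enumerate}
\item Choose a random $u$, and a table of independent uniform pairs $z_{\tau,j}\in[m]^2$, for $\tau\in\Sigma$ and $j\in[G]$.
\item Given $u$ and the table, sample $2KG$ agents independently, each in two steps.
\begin{enumerate}
\item For each $\tau$ independently, let $y_\tau$ be a uniformly chosen entry of row $\tau$.
\item Choose a random edge $(u,v,\pi)$ at $u$. For each $\tau$ independently, write the two symbols of $y_\tau$, in uniformly random order, in the positions $\pi^{-1}(\tau)$ of a string $x$. The sampled agent is $(v,x)$.
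\end{enumerate}
\item The term fires if at least $(1-\eps)K$ distinct sampled agents adopt.
\end{enumerate}
Define
\[
V(S)=\sum_GG^{-2}\Pr[\text{a random term of order $G$ fires on }S].
\]
This is a threshold utility of polynomial size and in-degree at most $Km$, and $V\le1$. Write $a=(1/m,\dots,1/m)$.

\begin{lemma}\label{lem:yes}
If the game has value at least $1-\delta$, then $V^+(a)\ge(1-2\eps-o(1))\,\dfrac{2\ln m}m$.
\end{lemma}

\begin{proof}
Let $\ell$ be such a labeling. Draw $h\in[m]$ uniformly and put $S=\{(v,x):x(\ell(v))=h\}$. This respects $a$.

Consider a term of order $G$. With probability at least $1-Km\delta$, all its sampled edges are satisfied. Condition on this event, which is independent of the table. The symbol $h$ occurs in row $\ell(u)$ with probability
\[
1-(1-1/m)^{2G}\ge(1-\eps)\,2G/m.
\]
For each sample, $x(\ell(v))$ is an independent uniform choice among the $2G$ symbols of that row. If $h$ occurs there, the number of samples in $S$ stochastically dominates a binomial variable of mean $K$. By Chebyshev's inequality, it is then at least $(1-\eps)K$ with probability at least $1-1/(\eps^2K)$.

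It remains to bound, without conditioning, the chance of a repeated agent. Fix one sample. In each row independently, a second sample uses another column with probability $1-1/G$, and then its pair is fresh and uniform. So the two coincide with probability at most $(1/G+1/m^2)^R\le2^{-R}$. Since $R\ge1/\delta$, repetitions are negligible for small $\delta$.

Hence the term fires with probability at least $(1-2\eps)2G/m$. The lemma follows from $\sum_G1/G=(1-o(1))\ln m$.
\end{proof}

For the converse we need an elementary form of the level-one inequality; see~\cite{OD} for the classical version.

\begin{lemma}\label{lem:level}
Let $f:([m]^2)^\Sigma\to[0,1]$ have mean $\rho$, and suppose $\|f^{=\{\tau\}}\|_2^2\le m^{-6}$ for all $\tau$. Then
\[
W_1:=\sum_\tau\|f^{=\{\tau\}}\|_2^2\le2\rho^{3/2}+m^{-4}.
\]
\end{lemma}

\begin{proof}
Assume $W_1>m^{-4}$, and let $g=\sum_\tau f^{=\{\tau\}}$. The summands are independent and have mean zero. Each is a function on $m^2$ equally likely points, so its square is at most $m^{-4}$ everywhere. Thus $\E g^4\le3W_1^2+m^{-4}W_1\le4W_1^2$. By H\"older's inequality,
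\[
W_1=\E[fg]\le\|f\|_{4/3}\|g\|_4\le\rho^{3/4}(2W_1)^{1/2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:no}
If the game has value at most $\delta$, then $V^+(a)\le\dfrac{2+o(1)}{(1-2\eps)m}$.
\end{lemma}

\begin{proof}
Fix a set $S$ and put $f_v(x)=1_S(v,x)$. For $y\in([m]^2)^\Sigma$, let $f_u(y)$ be the probability that step 2(b), applied to $y$ at $u$, produces a member of $S$. Let $\rho_u=\E f_u$.

Apply Lemma~\ref{lem:decode} with $I_v(\sigma)=\Inf_\sigma^{\le2}(f_v)$, $B=2$ and $\kappa=m^{-6}$. A random $u$ is marked with probability at most $2\delta m^6\le m^{-2}$. For a fixed edge and fixed orders, $x$ is a rearrangement of the symbols of $y$. The component of $y\mapsto f_v(x)$ on $\{\tau\}$ is then $\sum_{\emptyset\ne T\subseteq\pi^{-1}(\tau)}f_v^{=T}$, whose squared norm is at most $\sum_{\sigma\in\pi^{-1}(\tau)}I_v(\sigma)$. By convexity, $f_u$ satisfies the hypothesis of Lemma~\ref{lem:level} whenever $u$ is unmarked.

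Condition on an unmarked $u$, and write $\rho=\rho_u$. In a term of order $G$, let $X$ be the fraction of the $2KG$ samples that lie in $S$, counted with multiplicity. Then $\E X=\rho$, and firing requires $X\ge(1-\eps)/(2G)$. The strings $y$ of two samples are uniform. Independently in each coordinate, they use the same table entry with probability $1/G$ and independent entries otherwise. So the covariance of the two membership indicators is $\sum_{T\ne\emptyset}G^{-|T|}\|f_u^{=T}\|_2^2$. Using Lemma~\ref{lem:level} and $\E f_u^2\le\rho$, we get
\[
\Var X\le\frac\rho{2KG}+\frac{2\rho^{3/2}+m^{-4}}G+\frac\rho{G^2}.
\]

Call $G$ \emph{small} if $\rho\le(1-2\eps)/(2G)$. For small $G$, Chebyshev's inequality and $\rho\le1/G$ give
\[
G^{-2}\Pr[\text{fire}]\le\frac4{\eps^2}\Var X\le\frac4{\eps^2}\Big(\frac\rho{2KG}+\frac{3\rho}{G^{3/2}}+m^{-4}\Big).
\]
The small orders therefore contribute in total at most
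\[
O(\eps^{-2})\Big(\rho\,\frac{\ln m}K+\frac\rho{\sqrt K}+m^{-3}\Big)=o(1)\,\rho+o(1/m).
\]
If there are other orders, let $G_0$ be the least of them. Then $G_0\ge K$ and $1/G_0<2\rho/(1-2\eps)$. These orders contribute at most
\[
\sum_{G\ge G_0}G^{-2}\le\frac1{G_0-1}\le\frac{(2+o(1))\rho}{1-2\eps}.
\]

All these estimates are uniform in $S$ and $u$. Averaging over $u$, and adding the marked vertices, gives
\[
V(S)\le\frac{2+o(1)}{1-2\eps}\,\E_u\rho_u+o(1/m).
\]
Finally, $\E_u\rho_u$ is the probability that $S$ contains a random agent whose distribution does not depend on $S$. If $S$ is random and respects $a$, its expectation is at most $1/m$.
\end{proof}

The ratio of the bounds in Lemmas~\ref{lem:no} and~\ref{lem:yes} is $(1+o(1))/((1-2\eps)^2\ln m)$. Given a large $r$, take the largest $m$ with $m\lceil\ln^2m\rceil\le r$, so that $\ln m=(1-o(1))\ln r$. Rescaling $\eps$ and applying \eqref{eq:two} completes the proof of Theorem~\ref{thm:thrhard}. \qed

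\begin{thebibliography}{99}\small

\bibitem{AlB} J. Altschuler and E. Boix-Adser\`a. Hardness results for multimarginal optimal transport problems. \emph{Discrete Optimization}, 42, 2021.

\bibitem{AB} I. Arieli and Y. Babichenko. Private Bayesian persuasion. \emph{Journal of Economic Theory}, 182, 2019.

\bibitem{ABS} I. Arieli, Y. Babichenko, and F. Sandomirskiy. Feasible conditional belief distributions. arXiv:2307.07672.

\bibitem{AM} P. Austrin and E. Mossel. Approximation resistant predicates from pairwise independence. \emph{Computational Complexity}, 18, 2009.

\bibitem{BB} Y. Babichenko and S. Barman. Computational aspects of private Bayesian persuasion. arXiv:1603.01444, 2016.

\bibitem{CFLP} R. Carr, L. Fleischer, V. Leung, and C. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. In \emph{SODA}, 2000.

\bibitem{CCG} M. Castiglioni, A. Celli, and N. Gatti. Persuading voters: It's easy to whisper, it's hard to speak loud. arXiv:1908.10620.

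\bibitem{CG} M. Castiglioni and N. Gatti. Persuading voters in district-based elections. arXiv:2012.05002.

\bibitem{CM} D. Centola and M. Macy. Complex contagions and the weakness of long ties. \emph{American Journal of Sociology}, 113, 2007.

\bibitem{DFHS} E. Demaine, U. Feige, M. Hajiaghayi, and M. Salavatipour. Combination can be hard: Approximability of the unique coverage problem. \emph{SIAM Journal on Computing}, 38, 2008.

\bibitem{DKKMS} I. Dinur, S. Khot, G. Kindler, D. Minzer, and M. Safra. Towards a proof of the 2-to-1 games conjecture? In \emph{STOC}, 2018.

\bibitem{DLT} N. Duffield, C. Lund, and M. Thorup. Priority sampling for estimation of arbitrary subset sums. \emph{Journal of the ACM}, 54, 2007.

\bibitem{DX} S. Dughmi and H. Xu. Algorithmic persuasion with no externalities. In \emph{EC}, 2017. arXiv:1609.06825.

\bibitem{GL} S. Ghoshal and E. Lee. On lifting integrality gaps to SSEH hardness for globally constrained CSPs. In \emph{FOCS}, 2023. arXiv:2308.09667.

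\bibitem{GuL} V. Guruswami and E. Lee. Nearly optimal NP-hardness of unique coverage. \emph{SIAM Journal on Computing}, 46, 2017.

\bibitem{HM} D. Hochbaum and W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. \emph{Journal of the ACM}, 32, 1985.

\bibitem{IM} M. Isaksson and E. Mossel. Maximally stable Gaussian partitions with discrete applications. \emph{Israel Journal of Mathematics}, 189, 2012. arXiv:0903.3362.

\bibitem{KG} E. Kamenica and M. Gentzkow. Bayesian persuasion. \emph{American Economic Review}, 101, 2011.

\bibitem{KKT} D. Kempe, J. Kleinberg, and \'E. Tardos. Maximizing the spread of influence through a social network. In \emph{KDD}, 2003.

\bibitem{KLLY} Y. Khoo, L. Lin, M. Lindsey, and L. Ying. Semidefinite relaxation of multi-marginal optimal transport for strictly correlated electrons in second quantization. arXiv:1905.08322.

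\bibitem{Khot} S. Khot. On the power of unique 2-prover 1-round games. In \emph{STOC}, 2002.

\bibitem{KKMO} S. Khot, G. Kindler, E. Mossel, and R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? \emph{SIAM Journal on Computing}, 37, 2007.

\bibitem{KLMM} S. Khot, R. Lipton, E. Markakis, and A. Mehta. Inapproximability results for combinatorial auctions with submodular utility functions. \emph{Algorithmica}, 52, 2008.

\bibitem{KMS} S. Khot, D. Minzer, and M. Safra. Pseudorandom sets in Grassmann graph have near-perfect expansion. \emph{Annals of Mathematics}, 198, 2023.

\bibitem{Lov} L. Lov\'asz. Submodular functions and convexity. In \emph{Mathematical Programming: The State of the Art}. Springer, 1983.

\bibitem{Man} P. Manurangsi. Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph. In \emph{STOC}, 2017.

\bibitem{MOO} E. Mossel, R. O'Donnell, and K. Oleszkiewicz. Noise stability of functions with low influences: Invariance and optimality. \emph{Annals of Mathematics}, 171, 2010.

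\bibitem{OD} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{OAI} OpenAI. The Unique Games Theorem. Preprint, \texttt{github.com/openai/math}, 2026.

\bibitem{Rag} P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? In \emph{STOC}, 2008.

\bibitem{RS} P. Raghavendra and D. Steurer. How to round any CSP. In \emph{FOCS}, 2009.

\bibitem{RT} P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In \emph{SODA}, 2012.

\end{thebibliography}

\end{document}
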